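# Demixing multivariate empirical distribution functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an observed and a simulated sample in $\mathbb R^d$, we ask for the largest proportion of the simulation that can be kept if a correction distribution is mixed in and the mixture has to lie in the Kolmogorov-Smirnov band around the data. Munteanu and Wornowizki solved this problem on the line. We study its complexity in every fixed dimension. Let $n$ be the total and $N$ the effective sample size. We give a randomised approximation scheme with expected runtime $\tilde O(n+N^{(d+1)/4})$ for fixed accuracy, which is near-linear for $d\le 3$. A second randomised algorithm runs in near-linear time in every fixed dimension and approximates the optimum within a factor $O(N^{1/4}\log^d n)$. Under the randomised exponential time hypothesis and for all large $d$, this factor is optimal up to the logarithms: a sufficiently small constant times $N^{1/4}$ already requires time $n^{\Omega(d)}$. Finally, for independent random samples from arbitrary distributions, the second algorithm with high probability keeps at least the true mixing proportion minus $\tilde O(N^{-1/2})$.

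## 1 Introduction

Suppose that a process with unknown distribution $F$ on $\mathbb R^d$ has produced the observations $x_1,\dots,x_{n_1}$, and that a simulation of it, with distribution $G$, has produced $y_1,\dots,y_{n_2}$. Write $F_e$ and $G_e$ for the empirical distribution functions, and put $n=n_1+n_2$ and $N=n_1n_2/n$. The Kolmogorov-Smirnov test with critical value $K$ rejects the simulation if $G_e$ leaves the band of radius $r=K/\sqrt N$ around $F_e$.

Munteanu and Wornowizki [16] proposed to answer a rejection with a repair. They seek the largest shrinkage factor $s_{opt}$ for which some mixture $s_{opt}G_e+(1-s_{opt})H$ lies in the band. For $d=1$ they compute it from the ordered sample in linear time, at fixed precision. However, simulations rarely have a single attribute. The spectrometry data in [16] are themselves two-dimensional and had to be treated one slice at a time. The univariate method builds the least correction from left to right and depends on the order of the line. For $d\ge2$ one faces a linear program for the masses of $H$ on about $n^d$ grid points, of which about $N^{d/2}$ remain after coarsening to statistical precision.

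We prove three results for fixed $d$ and $K$. The algorithms are randomised, and $\tilde O$ hides powers of $\log n$ that depend on $d$.

1. A mixture in the band with factor at least $(1-\varepsilon)s_{opt}$ can be found in expected time $\tilde O(n+N^{(d+1)/4})$ for every fixed $\varepsilon>0$ (Theorems 5 and 7).
2. In near-linear time, $s_{opt}$ can be approximated within a factor $O(N^{1/4}\log^d n)$ (Theorems 5 and 7). Under the randomised exponential time hypothesis and for large $d$, a sufficiently small constant times $N^{1/4}$ requires time $n^{\Omega(d)}$ (Theorem 9). Under this hypothesis, the complexity thus jumps within a polylogarithmic range of approximation factors.
3. If the samples are drawn independently and $F=\tilde sG+(1-\tilde s)H$, then with high probability the same near-linear algorithm returns a mixture in the band with factor at least $\tilde s-\tilde O(N^{-1/2})$ (Theorem 12). No regularity of $G$ or $H$ is needed.

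Related univariate procedures are due to Patra and Sen [18] and del Barrio et al. [8]. Mixing proportions and contamination levels on general spaces have been estimated with classifiers and kernels [3, 11, 19], but these methods do not optimise over a Kolmogorov-Smirnov band. The closest multivariate results concern simpler tasks. Jacobs et al. [13] approximate the test statistic to statistical precision in time $\tilde O(N+N^{d/4})$. Smirnov and Vershynin [21] align two samples from the *same* distribution by discarding a few points. We know of no earlier near-linear algorithm for the problem of [16] in any dimension $d\ge2$, nor of any result on its approximation threshold. The tools we borrow are credited where they are used.

Section 2 defines the problem, Section 3 describes the algorithms, and Section 4 proves their correctness and runtime. Section 5 contains the lower bounds. Section 6 treats random samples, and Section 7 lists what remains open.

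## 2 Problem Definition

We identify a finite signed measure $\nu$ with its distribution function $\nu(z)=\nu(\{x:x\le z\})$, where the order is coordinatewise. We write $\|\nu\|=\sup_z|\nu(z)|$ and $\nu\phi=\int\phi\,d\nu$.

A pair $(s,H)$ consisting of a number $s\in[0,1]$ and a probability distribution $H$ on $\mathbb R^d$ is *feasible* for the radius $r$ if $\|sG_e+(1-s)H-F_e\|\le r$. The **Demixing Problem** asks for a feasible pair with maximal $s$. Its optimum is

$$s_{opt}(r)=\max\{s\in[0,1]: v(s)\le r\},\qquad v(s)=\min_H\|sG_e+(1-s)H-F_e\|.$$

For $d=1$ this is Problem 1 of [16] with a normalised correction. We do not consider their secondary criterion for choosing among optimal corrections.

A number $\hat s$ approximates the optimum within the factor $\rho$ if $s_{opt}/\rho\le\hat s\le s_{opt}$. The radius $r$ and the accuracy $\varepsilon$ are inputs in $[1/n,1]$. The dimension is fixed, and except in Section 6 the samples are arbitrary.

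## 3 The Algorithms

We first replace each coordinate by its rank among the distinct sample values on its axis. Both samples then lie in $\Omega=\{1,\dots,M\}^d$, where $M$ is the power of two with $n\le M<2n$. Unused ranks stand for increasing values beyond the data. By Lemma 1 below, this does not change the problem.

Let $\mathcal D$ be the family of dyadic boxes of $\Omega$, that is, products of intervals $\{j2^k+1,\dots,(j+1)2^k\}$. Put $\Lambda=(1+\log_2M)^d$ and $\|\nu\|_{\mathcal D}=\max_{R\in\mathcal D}|\nu(R)|$. For a tolerance $\eta$ we use the parameters

$$\ell=\ln\big((2M)^dn^2\big),\qquad T=\lceil400\,\ell/\eta^2\rceil,\qquad \lambda=\sqrt{2\ell/T}\le\eta/14 .$$

### 3.1 Binary search algorithm

As in [16], the shrinkage factor is found by binary search. A subroutine Check either rejects a candidate or accepts it and supplies a correction. The next two subsections give two versions of Check.

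**Algorithm 1: Demix**

1. If Check(1) accepts, return $(1,F_e)$. Otherwise set $l_b\leftarrow0$, $u_b\leftarrow1$, $\hat H\leftarrow F_e$.
2. While $u_b-l_b>\eta$, call Check($s$) for $s=(l_b+u_b)/2$. If it accepts with correction $H$, set $(l_b,\hat H)\leftarrow(s,H)$. Otherwise set $u_b\leftarrow s$.
3. Return $(\hat s,\hat H)$, where $\hat s=l_b$.

### 3.2 The Grid-Game algorithm

The first version treats $v(s)$ as the value of a game. One player proposes points for the correction, and the other points out violations of the band. Both sample from exponential weights, following Grigoriadis and Khachiyan [9]. The tolerance is $\eta=\varepsilon r/3$.

**Algorithm 2: Grid-Game($s$)**

1. Let $A$ and $B$ be the zero function on $\Omega$. Perform steps 2 and 3 for $t=1,\dots,T$.
2. Draw independently $X_t\sim F_e$, $Y_t\sim G_e$, a point $W_t\in\Omega$ with probabilities proportional to $e^{-\lambda B(x)}$, and $(Z_t,\sigma_t)\in\Omega\times\{\pm1\}$ with probabilities proportional to $e^{\lambda\sigma A(z)}$.
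3. Add $a_t(z)=s\mathbf 1[Y_t\le z]+(1-s)\mathbf 1[W_t\le z]-\mathbf 1[X_t\le z]$ to $A$. Add $b_t(x)=\sigma_t\mathbf 1[x\le Z_t]$ to $B$.
4. Put $\hat v=\frac1T\sum_t\sigma_ta_t(Z_t)$ and $H=\frac1T\sum_t\delta_{W_t}$. Accept with correction $H$ if $\hat v\le r-\eta$.

The functions $A$ and $B$ are never tabulated. Section 4.3 explains how to sample from them.

### 3.3 The Select algorithm

The second version builds the correction from sample points only. It adds a point whenever the dyadic boxes containing it are, on balance, short of mass. This is an approachability strategy [2] with the hyperbolic cosine potential of [22]. The tolerance is $\eta=r/(6\Lambda)$.

**Algorithm 3: Select($s$)**

1. Set $c_R\leftarrow0$ for $R\in\mathcal D$, and write $\phi(x)=\sum_{R\ni x}\sinh(\lambda c_R)$. Perform steps 2 and 3 for $t=1,\dots,T$.
2. Draw $X_t\sim F_e$ and $Y_t\sim G_e$. Put $h_t=2\cdot\mathbf 1[\phi(X_t)<0]\,\delta_{X_t}+\mathbf 1[\phi(Y_t)<0]\,\delta_{Y_t}$.
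3. With $\nu_t=s\delta_{Y_t}+h_t-\delta_{X_t}$, add $\nu_t(R)$ to each $c_R$.
4. Put $\bar h=\frac1T\sum_th_t$. Let $H=\bar h/\bar h(\Omega)$, or $H=F_e$ if $\bar h=0$. Accept with correction $H$ if $\|sG_e+\bar h-F_e\|_{\mathcal D}\le3\eta$.

## 4 Analysis of the algorithms

### 4.1 Preliminaries

"With high probability" means with probability $1-O(1/n)$. Arithmetic operations, exponentials and uniform random numbers have unit cost. For Select, floating point numbers with $O(\log n)$ bits suffice, as the proof of Lemma 3 shows.

There are fewer than $(2M)^d$ dyadic boxes, and each point lies in $\Lambda$ of them. Every lower or upper orthant of $\Omega$ is a disjoint union of at most $\Lambda$ dyadic boxes. Together with inclusion-exclusion, this gives for measures on $\Omega$

$$\|\nu\|\le\Lambda\|\nu\|_{\mathcal D},\qquad |\nu(R)|\le2^d\|\nu\|\ \text{ for every box }R. \tag{1}$$

The second inequality holds on $\mathbb R^d$ as well. By the Azuma-Hoeffding inequality, adapted variables $\xi_1,\dots,\xi_T$ with values in $[-1,1]$ satisfy

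$$\Pr\Big(\sum_t\big(\xi_t-\mathbb E[\xi_t\mid\text{past}]\big)>\lambda T\Big)\le e^{-\lambda^2T/2}=e^{-\ell}. \tag{2}$$

A measure $h$ is *admissible* if $0\le h\le2F_e+G_e$. The counterpart of $v$ for Select is

$$u(s)=\min_{h\text{ admissible}}\|sG_e+h-F_e\|_{\mathcal D}.$$

### 4.2 Correctness of the algorithms

The first lemma justifies the grid and the binary search.

**Lemma 1.** *(a) On every finite product grid containing both samples there is a distribution $H$ attaining $v(s)$.*

*(b) For $f\in\{u,v\}$ and $s,s',\theta\in[0,1]$ we have $f(\theta s)\le\theta f(s)$ and $|f(s)-f(s')|\le|s-s'|$. In particular $f$ is nondecreasing, $s_{opt}(\theta r)\ge\theta s_{opt}(r)$, and $s_{opt}(r)\ge r$.*

*Proof.* (a) Round each coordinate up to the next grid value, or down to the largest grid value if there is no next one. This map fixes both samples. The preimage of a lower orthant is empty or a lower orthant, possibly with infinite sides. Hence rounding $H$ does not increase the distance. On the grid the minimum exists by compactness.

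(b) Combining a mixture and $F_e$ with weights $\theta$ and $1-\theta$ multiplies both the shrinkage factor and the error by $\theta$. For $u$, replace $h$ by the admissible measure $\theta h+(1-\theta)F_e$. The Lipschitz bounds follow by keeping $H$ or $h$ fixed. The last claim uses $v(1)\le1$. □

Next we show that the game estimates $v(s)$ and produces a matching correction.

**Lemma 2.** *With probability $1-O(n^{-2})$, Grid-Game($s$) satisfies*

$$\|sG_e+(1-s)H-F_e\|\le\hat v+\eta\qquad\text{and}\qquad\hat v\le v(s)+\eta .$$

*Proof.* We recall the usual regret argument [6]. Let $g_t:S\to[-1,1]$ with $\ln|S|\le\ell$. Draw $J_t$ from $p_t\propto\exp(\lambda\sum_{\tau<t}g_\tau)$, independently of $g_t$ given the past. Hoeffding's lemma yields

$$\lambda\max_j\sum_tg_t(j)\le\ln|S|+\sum_t\ln\big(p_te^{\lambda g_t}\big)\le\ell+\lambda\sum_tp_tg_t+\frac{\lambda^2T}{2}.$$

Since $\ell=\lambda^2T/2$, inequality (2) shows that, except with probability $e^{-\ell}$,

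$$\max_j\sum_tg_t(j)\le\sum_tg_t(J_t)+2\lambda T. \tag{3}$$

For $g_t(z,\sigma)=\sigma a_t(z)$, this says that the final function $A$ satisfies $\max_z|A(z)|/T\le\hat v+2\lambda$. By (2), $A(z)/T$ differs from $(sG_e+(1-s)H-F_e)(z)$ by at most $\lambda$ for all $z$, except with probability $2M^de^{-\ell}$. This proves the first claim.

Let $H^*$ attain $v(s)$ on $\Omega$. For $g_t=-b_t$, inequality (3) gives

$$\sum_tb_t(W_t)\le\min_xB(x)+2\lambda T\le\sum_t\sigma_tH^*(Z_t)+2\lambda T.$$

Consequently,

$$T\hat v\le\sum_t\sigma_t\big(s\mathbf 1[Y_t\le Z_t]+(1-s)H^*(Z_t)-\mathbf 1[X_t\le Z_t]\big)+2\lambda T.$$

Each summand lies in $[-1,1]$ and has conditional mean at most $v(s)$. By (2), we get $\hat v\le v(s)+3\lambda$ except with probability $e^{-\ell}$. □

The corresponding statement for Select involves $u$ in place of $v$.

**Lemma 3.** *If Select($s$) accepts, then $(s,H)$ is feasible. If $u(s)\le2\eta$, it accepts with probability $1-O(n^{-2})$.*

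*Proof.* Since $\Omega\in\mathcal D$, acceptance implies $|\bar h(\Omega)-(1-s)|\le3\eta$, and so $\|(1-s)H-\bar h\|\le3\eta$. By (1), the mixture is within $3\eta(\Lambda+1)\le r$ of $F_e$.

For the second claim consider $\Psi=\sum_R\cosh(\lambda c_R)$. For $|b|\le1$ we have $\cosh(a+b)\le(1+b^2)\cosh a+b\sinh a$. As $|\nu_t(R)|\le3$, it follows that

$$\Psi_t\le(1+9\lambda^2)\Psi_{t-1}+\lambda\,\nu_t\phi ,$$

where $\phi$ is the function at the start of round $t$. The conditional mean of $h_t$ minimises $h\phi$ among admissible measures. Hence the conditional mean of $\nu_t\phi$ is at most

$$u(s)\sum_R|\sinh(\lambda c_R)|\le u(s)\Psi_{t-1}.$$

If step 2 evaluates $\phi$ with a rounding error of at most $\lambda\Psi_{t-1}$, this bound grows by at most $3\lambda\Psi_{t-1}$. In either case,

$$\mathbb E\Psi_T\le|\mathcal D|\exp\big(\lambda T(u(s)+12\lambda)\big).$$

Now use $e^{\lambda|c_R|}\le2\Psi_T$ and Markov's inequality. Except with probability $2|\mathcal D|e^{-\ell}$, all boxes satisfy $|c_R|/T\le u(s)+12.5\lambda$. By (2), with the same exceptional probability, each $c_R/T$ is within $\lambda$ of $(sG_e+\bar h-F_e)(R)$. The norm in step 4 is then at most $u(s)+\eta\le3\eta$. □

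An optimal correction may lie at grid points that carry no data, where Select does not look. The following lemma bounds the resulting loss: up to logarithms, the sample points suffice for the geometric mean of the trivial factor $r$ and the optimum. The duality step is that of dense model theorems [20]. The main step is to test the unknown optimal correction against the *square* of the dual function. Squares serve a related purpose in [15].

**Lemma 4.** *Let $\theta=1/(6\cdot2^d\Lambda)$ and $s_0=\theta\sqrt{r\,s_{opt}(r)}$. Then $u(s_0)\le r/(6\Lambda)$.*

*Proof.* Let $\phi=\sum_R\alpha_R\mathbf 1_R$ range over all combinations of dyadic boxes with $\sum_R|\alpha_R|\le1$. The minimax theorem and the admissible choice $h=2\cdot\mathbf 1[\phi<0]F_e$ give

$$u(s_0)=\max_\phi\min_h\,(s_0G_e+h-F_e)\phi\le\max_\phi\big(s_0G_e\phi-F_e|\phi|\big).$$

Fix $\phi$ and put $a=F_e|\phi|$. Let $\nu=s_{opt}G_e+(1-s_{opt})H-F_e$ be the error of an optimal mixture. Since $\phi^2=\sum_{R,R'}\alpha_R\alpha_{R'}\mathbf 1_{R\cap R'}$, inequality (1) gives $\nu\phi^2\le2^dr$. Moreover, $H\phi^2\ge0$ and $\phi^2\le|\phi|$. Therefore

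$$s_{opt}\,(G_e\phi)^2\le s_{opt}\,G_e\phi^2\le F_e\phi^2+2^dr\le a+2^dr .$$

It follows that

$$s_0G_e\phi-a\le\theta\sqrt{ra}-a+2^{d/2}\theta r\le\Big(\frac{\theta^2}{4}+2^{d/2}\theta\Big)r\le2^d\theta r=\frac r{6\Lambda}.\qquad\square$$

These lemmas combine to the following guarantees.

**Theorem 5.** *(a) With high probability, Algorithm 1 with Grid-Game returns a feasible pair with*

$$\hat s\ge s_{opt}((1-\varepsilon)r)\ge(1-\varepsilon)s_{opt}(r).$$

*(b) Algorithm 1 with Select always returns a feasible pair. With high probability, $\hat s\ge s_0$ for every $s_0$ with $u(s_0)\le r/(6\Lambda)$, and in particular*

$$\hat s\ge\frac{\sqrt{r\,s_{opt}(r)}}{6\cdot2^d\Lambda}.$$

*For $r=K/\sqrt N$ with fixed $K$, this approximates $s_{opt}$ within $O(N^{1/4}\log^dn)$.*

*Proof.* There are $O(\log n)$ calls of Check, so with high probability the conclusions of Lemma 2 or 3 hold in all of them. In (a) put $s_0=s_{opt}((1-\varepsilon)r)$. In (b) take the largest $s_0$ with $u(s_0)\le\eta$. By Lemmas 2 and 3, accepted pairs are feasible.

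By Lemma 1, a candidate $s\le s_0+\eta$ has $v(s)\le r-2\eta$ in case (a) and $u(s)\le2\eta$ in case (b). It is therefore accepted. So either $\hat s=1$, or the final $u_b$ exceeds $s_0+\eta$ and $\hat s\ge u_b-\eta>s_0$. Lemmas 1 and 4 give the remaining inequalities. □

### 4.3 Runtime analysis

For $r=K/\sqrt N$, Grid-Game performs about $N$ rounds, and each may change the weights on most of the grid. We will need only about $\sqrt N$ updates of a geometric data structure. This structure is an online, weighted form of the partition of Overmars and Yap [17]; see also Chan [7].

**Lemma 6.** *Let $w:\Omega\to(0,\infty)$ be initially equal to 1. Suppose it undergoes at most $U$ online updates, where $U$ is known and each update multiplies $w$ by a positive number on a dyadic box. The updates can be processed in total time $\tilde O(U^{(d+1)/2})$, in such a way that at any moment the total weight, and a random point with probabilities proportional to $w$, are available in time $\tilde O(1)$.*

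*Proof.* By storing the accumulated multiplier of each updated box, we can evaluate any single value $w(x)$ in time $\tilde O(1)$. We also use segment trees on $\{1,\dots,M\}$ whose nodes are allocated on demand. They support multiplying an interval, overwriting an entry, summing and sampling in time $O(\log M)$.

*Slabs.* Put $q=\lceil\sqrt U\rceil$. On each axis a box is bounded by two half-integers, its *cuts*. A cut is *inside* an interval if it separates two of its elements. Repeated boxes are counted with multiplicity. We partition each axis into *slabs* with at most $2q$ cuts inside, and store these cuts with their slab. An overfull slab is split at a median cut. Each part then has at most $q+1$ cuts inside and needs $q$ new ones before it is split again. Hence there are at most $2q$ splits per axis.

*Cells.* A cell of depth $j$ has the form $I_1\times\dots\times I_j\times\{1,\dots,M\}^{d-j}$, and the root is $\Omega$. An updated box is *active* for the cell if, for some $i\le j$, one of its cuts on axis $i$ is inside $I_i$. The children of the cell arise by dividing axis $j+1$ at the slab boundaries and at the cuts of all active boxes. Each $I_i$ lies in a slab, so a cell has at most $2dq$ active boxes and $O(q)$ children. Cells of depth $d-1$ are called *columns*, and cells of depth $d$ are *leaves*.

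If a box has a cut inside the side $I_i$ of a leaf, its cuts on all later axes have been used for dividing. It thus has cuts inside at most one side of the leaf. On a leaf, $w$ is therefore proportional to a product $w_1(x_1)\cdots w_d(x_d)$ determined by the active boxes. For any point $x$ of the leaf, its total weight is

$$w(x)\prod_{i=1}^d\frac{\sum_{k\in I_i}w_i(k)}{w_i(x_i)}. \tag{4}$$

A leaf stores its factors $w_i$ in segment trees. A column stores the weights of its leaves in a segment tree, each at the left end of the side $I_d$. We also keep the prefix sums of the column weights. To sample, we choose a column, then a leaf, then the $d$ coordinates.

*Refinement.* In an update we first insert the new box with multiplier 1. We update the slabs and visit the $O(q^{d-1})$ cells of depth less than $d$ from the root downwards. If a cell acquires a new dividing cut, we discard the affected child with its descendants and build two new children from scratch.

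During the lifetime of a cell, its set of dividing cuts only grows and has size $O(q)$. It therefore creates $O(q)$ children in total, and $O(q^j)$ cells of depth $j$ are ever created. Using the lists of the slabs and (4), each single cell is built in time $\tilde O(q)$. All refinements together cost $\tilde O(Uq^{d-1}+q^{d+1})$.

*Multiplication.* We then apply the multiplier to each column that meets the box. If the box is not active for the column, we multiply one interval in the column's tree. In at most two leaves we also update $w_d$ and overwrite the weight using (4). If the box is active, we update all $O(q)$ leaves of the column individually. The latter happens $O(q)$ times in the lifetime of a column. Finally we recompute the prefix sums. The total cost is again $\tilde O(Uq^{d-1}+q^{d+1})=\tilde O(U^{(d+1)/2})$. □

We now combine this structure with rejection sampling from outdated weights, a device used for general matrix games in [4].

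**Theorem 7.** *(a) Algorithm 1 with Grid-Game runs in expected time $\tilde O\big(n+(\varepsilon r)^{-2}+(\varepsilon r)^{-(d+1)/2}\big)$.*

*(b) Algorithm 1 with Select runs in time $\tilde O(n+r^{-2})$.*

*For $r=K/\sqrt N$ and fixed $K$ and $\varepsilon$, these bounds are $\tilde O(n+N^{(d+1)/4})$ and $\tilde O(n)$.*

*Proof.* Ranking takes time $O(n\log n)$, and it remains to bound one call of Check. Nonzero coefficients of dyadic boxes are kept in search trees.

(a) Let $\Phi$ be $\lambda A$ or $\lambda B$. By decomposing orthants into dyadic boxes, we store it as $\Phi=\sum_R\alpha_R\mathbf 1_R$. One round changes the coefficients by at most $3\lambda\Lambda$ in total absolute value.

We also keep a delayed copy $\Phi'=\sum_R\alpha'_R\mathbf 1_R$, and reset $\alpha'_R$ to $\alpha_R$ whenever the two differ by more than $1/\Lambda$. Then $|\Phi-\Phi'|\le1$ everywhere. The number of resets is at most $U=\lceil3\lambda T\Lambda^2\rceil=\tilde O(1/\eta)$. By Lemma 6 we can maintain $e^{\Phi'}$ and $e^{-\Phi'}$ in total time $\tilde O(\eta^{-(d+1)/2})$.

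To sample proportionally to $e^{\sigma\Phi(z)}$, propose $(z,\sigma)$ proportionally to $e^{\sigma\Phi'(z)}$ and keep it with probability

$$\exp\big(\sigma(\Phi(z)-\Phi'(z))-1\big)\in[e^{-2},1].$$

Repeat until a proposal is kept. For $W_t$ we fix $\sigma=-1$. The result has exactly the required distribution and takes expected time $\tilde O(1)$. There are $T=\tilde O(\eta^{-2})$ rounds.

(b) A round touches at most $2\Lambda$ counters. The measure in step 4 is supported on the samples, so its norm involves at most $n\Lambda$ boxes. □

## 5 Lower bounds

We use the *randomised exponential time hypothesis*. It states that, for some $c_0>0$, no algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$ with error probability at most $1/3$. By the sparsification lemma [10], this is equivalent to the version that counts variables.

The plan is to hide a satisfying assignment in the correction distribution, while both samples can be generated without knowing one. The encoding lists the views of the parties in a secure computation, as in Ishai et al. [12]. Encoded proofs were used to show hardness of other problems about marginals in [5, 23].

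**Lemma 8.** *Let $d\ge250$, and let $\varphi$ be a 3-CNF formula with $m$ clauses. There are alphabets $\Sigma_1=\dots=\Sigma_6=\{0,1\}$ and $\Sigma_7,\dots,\Sigma_d$, the largest of size $q=2^{\Theta(1+m/d)}$ with absolute implied constants, and a list of conditions on words in $\Sigma_1\times\dots\times\Sigma_d$, each involving at most two coordinates, such that the following holds. Call a word* consistent *if it meets all conditions. Let its* type *$b_1b_2$ consist of the parities of coordinates 1 to 3 and of coordinates 4 to 6.*

*(a) For each type $b\ne00$ there is a distribution $Q_b$ on consistent words of type $b$ that can be sampled in time polynomial in $m$.*

*(b) If $\varphi$ is unsatisfiable, no consistent word has type $00$.*

*(c) If $\varphi$ is satisfiable, there is a distribution $Q_{00}$ such that all marginals of $Q_{00}+Q_{11}-Q_{01}-Q_{10}$ on at most five coordinates vanish.*

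*Proof.* Compute $b_1\vee b_2\vee\varphi$ by a circuit of $\Theta(m)$ NAND gates, and let $w$ be the vector of wire values, including the inputs. Over $\mathbb F_2$, write the equation $w_c+w_aw_{a'}+1=0$ for each gate and $w_{out}+1=0$ for the output. With six new bits $\beta_1,\dots,\beta_6$, add

$$b_1+\beta_1+\beta_2+\beta_3=0,\qquad b_2+\beta_4+\beta_5+\beta_6=0.$$

For $b\ne00$ a solution is obtained by evaluating the circuit on any assignment. For $b=00$ a solution exists exactly if $\varphi$ is satisfiable.

*Encoding a solution.* Split $w=w^1+\dots+w^{11}$ into uniformly random shares. There are 121 *parties* $p=(i,j)$ with $1\le i,j\le11$, and party $(i,j)$ knows $w^i$ and $w^j$. Six distinct parties also know one of the bits $\beta_k$ each.

After substituting the shares, the left side of an equation $e$ is a sum of monomials, each known to some party. Assign each monomial to one such party, and let $g_{e,p}$ be the sum assigned to $p$. Then $\sum_pg_{e,p}=0$. Independently for each $e$, choose bits $f_{e,pp'}$ on the edges of the complete graph on the parties, uniformly subject to

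$$\sum_{p'\ne p}f_{e,pp'}=g_{e,p}\qquad\text{for all }p. \tag{5}$$

This is possible because, in a connected graph, every vector with even sum is the vector of degree parities of some edge set.

The *record* of $(e,p)$ contains the shares known to $p$ of the at most three wires in $e$, the bit $\beta_k$ of $p$ if it has one, and the 120 bits $f_{e,pp'}$. It has at most 127 bits. Divide the equations evenly into $\lfloor(d-6)/121\rfloor$ groups. The first six coordinates of the word are $\beta_1,\dots,\beta_6$. For each party and each group, one further coordinate lists the corresponding records. Any remaining coordinates have a one-letter alphabet. This gives the stated alphabet sizes.

The conditions require that any two copies of the same bit agree and that each record satisfies its equation (5). To define $Q_b$, fix wire values $w$ of type $b$ with output 1, choose $\beta$ uniformly subject to its two equations, and encode. This proves (a).

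In a consistent word, summing (5) over $p$ counts every edge twice. Hence $\sum_pg_{e,p}=0$ for every $e$, and the shares add up to a solution of the system. This proves (b).

For (c), note that any five coordinates are determined by the records of a set $S$ of at most five parties. These parties know at most ten shares, which are uniform and independent of $(w,\beta)$.

Given all shares and $\beta$, the edge bits incident to $S$ are uniform among the assignments satisfying (5) for $p\in S$. Indeed, each such assignment leaves demands with even sum on the complete graph of the other parties, so all have the same number of extensions. The law of the records of $S$ is therefore determined by the law of the bits $\beta_k$ known to $S$.

At least one $\beta_k$ is unknown to $S$. If it belongs to the first triple, this law does not depend on $b_1$. Otherwise it does not depend on $b_2$. In both cases the alternating sum vanishes. □

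To pass from words to distribution functions, we repeat each alphabet periodically along its axis. A discrepancy that needs $k$ coordinates to be seen is then damped by the $k$-th power of the number of periods. Unsatisfiability shows in three coordinates, whereas the error for a satisfiable formula needs six. This produces the same square root as Lemma 4.

**Theorem 9.** *Assume the randomised exponential time hypothesis. There are constants $c>0$ and $d_0$ such that, for all $d\ge d_0$ and $K>0$, the following holds with some $\gamma=\gamma(d,K)>0$. For $r=K/\sqrt N$ and $n_1=n_2$, no algorithm with runtime $O(n^{cd})$ and error probability at most $1/4$ distinguishes*

$$s_{opt}\ge\gamma\qquad\text{from}\qquad s_{opt}\le\gamma^{-1}N^{-1/4}.$$

*In particular, no such algorithm approximates $s_{opt}$ within a factor smaller than $\gamma^2N^{1/4}$.*

*Proof.* Apply Lemma 8 to a formula $\varphi$. Write $\Sigma_i=\{0,\dots,q_i-1\}$ and put $P=q^2$. Map a word $a$ to the random point with coordinates $q_iJ_i+a_i$, where the $J_i$ are independent and uniform on $\{0,\dots,P-1\}$. Let $F$ be the image of $(Q_{01}+Q_{10})/2$, and let $G$ be the image of $Q_{11}$. Draw $n_1=n_2=2P^{12}$ independent points from each. Then $N=P^{12}$ and $r=KP^{-6}$.

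*Suppose that $\varphi$ is satisfiable.* Let $H$ be the image of $Q_{00}$. Consider $z$ with $z_i=q_it_i+\alpha_i$, where $0\le t_i<P$ and $\alpha_i\in\Sigma_i$. The image of a word $a$ lies below $z$ with probability

$$\prod_i\frac{t_i+\mathbf 1[a_i\le\alpha_i]}{P}=\sum_{S\subseteq\{1,\dots,d\}}P^{-|S|}\prod_{i\notin S}\frac{t_i}{P}\prod_{i\in S}\mathbf 1[a_i\le\alpha_i].$$

Integrate this against $(Q_{00}+Q_{11}-Q_{01}-Q_{10})/2$. The terms with $|S|\le5$ vanish by Lemma 8(c), and every other term has absolute value at most $P^{-6}$. Thus $\|\frac12G+\frac12H-F\|\le2^dP^{-6}$.

Kiefer's inequality [14] gives $\Pr(\sqrt{n_1}\|F_e-F\|>t)\le C_de^{-t^2}$ for every distribution $F$ on $\mathbb R^d$, and likewise for $G_e$. So with probability at least $0.99$ we have $v(1/2)\le C'_dP^{-6}$, where $C'_d$ depends only on $d$. Lemma 1 then yields $s_{opt}\ge\frac12\min(1,K/C'_d)$.

*Suppose that $\varphi$ is unsatisfiable.* By Lemma 1, an optimal correction $H$ can be taken on the grid $\prod_i\{0,\dots,Pq_i-1\}$. Each grid point defines a word by reduction modulo the $q_i$. Let $\chi_{ij}$ indicate that a condition involving only the coordinates $i$ and $j$ fails. Reading the type bits as integers, put

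$$\phi=b_1+b_2-1+\sum_{i<j}\chi_{ij}.$$

By Lemma 8(b), $\phi\ge0$ on the whole grid. Furthermore, $\phi=0$ on the observed sample and $\phi=1$ on the simulated sample. The error $\nu=s_{opt}G_e+(1-s_{opt})H-F_e$ therefore satisfies $\nu\phi\ge s_{opt}$.

Each of $b_1,b_2$ is a sum of at most $(2P)^3$ indicators of boxes. Each $\chi_{ij}$ is a sum of at most $(Pq)^2=P^3$ of them. Since $\nu$ has total mass zero, (1) gives

$$s_{opt}\le\nu\phi\le2^d(16+d^2)P^3r=2^d(16+d^2)KN^{-1/4}.$$

For suitable $\gamma$, a distinguishing algorithm thus decides satisfiability of all large formulas with error below $1/3$. We have $n=4q^{24}=O(2^{Cm/d})$ with an absolute constant $C$. The total time is $O(2^{Ccm}+2^{Cm/d}\operatorname{poly}(m))$. This contradicts the hypothesis when $c$ is small and $d_0$ is large. □

The exponent $(d+1)/4$ in Theorem 7 can be compared with a second barrier. We adapt Chan's reduction from clique detection [7]. Jacobs et al. [13] give related lower bounds for the test statistic.

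**Proposition 10.** *Fix $d\ge3$, $K>0$, $a\ge1$ and $\varepsilon=1/d^2$. Suppose that for $r=K/\sqrt N$ a feasible pair with $\hat s\ge s_{opt}((1-\varepsilon)r)$ can be found in time $O(n^a)$. Then a clique of size $d$ in a graph with $q$ vertices can be detected in time $O(q^{4a})$.*

*Proof.* Let $E$ be the adjacency matrix, extended by a zero row and column. On $\{1,\dots,q+1\}^d$ put $D(z)=\sum_{i<j}E(z_i,z_j)$. Its maximum is $k=\binom d2$ if there is a clique, and at most $k-1$ otherwise.

For vertices $\alpha,\alpha'$, the function $\mathbf 1[z_i=\alpha,z_j=\alpha']$ is a signed sum of four functions $\mathbf 1[x\le z]$, two of each sign. Hence $D$ is the difference of the counting distribution functions of two multisets of equal size $O(q^2)$.

Let $n_1=n_2=Cq^4$ with a large integer constant $C$, and put $t=\lfloor rn_1/k\rfloor+1$. Repeat each point $t$ times and fill both samples with copies of a common point. This is possible for large $C$ because $t=O(\sqrt{n_1})$. Now $\|F_e-G_e\|=t\max D/n_1$. This exceeds $r$ if there is a clique. Otherwise it is at most $(1-1/k)r+k/n_1\le(1-\varepsilon)r$ for large $C$. So $\hat s=1$ exactly if there is no clique. □

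For $d\ge5$, an exponent below $d/4$ for the first guarantee of Theorem 5(a) would thus improve polynomially on exhaustive search for cliques. The improvements of this kind known to us rely on fast matrix multiplication.

## 6 Application to random samples

In the hard instances of Theorem 9, $F$ and $G$ have disjoint supports. A large value of $s_{opt}$ there reflects the limited resolution of the test. We now show that Select finds a genuine mixture up to a nearly parametric error.

Let the samples be independent and i.i.d. from $F$ and $G$, respectively. Let $\tilde s$ be the largest factor such that $F=\tilde sG+(1-\tilde s)H$ for some distribution $H$.

We need a version of two-sample thinning [21] in which every weight changes only slightly. Its proof is an offline form of the linear feedback in [1].

**Lemma 11.** *Let $a_1,\dots,a_k\in\mathbb R^{\mathcal D}$ satisfy $\|a_j\|_2^2\le2\Lambda$, let $\xi_1,\dots,\xi_k$ be independent fair signs, and let $\gamma>0$. Except with probability $2(|\mathcal D|+k)e^{-\ell}$, there are weights $\omega_j\in[1-\gamma,1+\gamma]$ with*

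$$\Big\|\sum_j\omega_j\xi_ja_j\Big\|_\infty\le\ell\sqrt\Lambda/\gamma .$$

*Proof.* Let $V$ be the matrix with columns $a_j$. Put $t=\gamma^2/(\Lambda\ell)$ and $g=(I+tV^\top V)^{-1}\xi$. The singular values of $V(I+tV^\top V)^{-1}$ have the form $\sigma/(1+t\sigma^2)\le1/(2\sqrt t)$. By Hoeffding's inequality, a fixed vector $e$ therefore satisfies

$$|\langle e,Vg\rangle|\le\|e\|_2\sqrt{\ell/(2t)}$$

except with probability $2e^{-\ell}$. Apply this to the coordinate vectors and to the $a_j$. The former give $\|Vg\|_\infty\le\ell\sqrt\Lambda/\gamma$. The latter give $|\xi_j-g_j|=t|\langle a_j,Vg\rangle|\le\sqrt{t\Lambda\ell}=\gamma$. Take $\omega_j=\xi_jg_j$. □

The weights in the next proof use the unobserved information of which data points came from $G$. By Theorem 5(b), their existence is enough.

**Theorem 12.** *For arbitrary distributions $F$ and $G$ on $\mathbb R^d$ and independent i.i.d. samples from them, the feasible pair returned by Algorithm 1 with Select satisfies, with high probability,*

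$$\tilde s-\sqrt{\frac{\ln n}{N}}-\frac{12\,\ell\Lambda^{3/2}}{Nr}\ \le\ \hat s\ \le\ s_{opt}(r).$$

*For $r=K/\sqrt N$ with fixed $K$, the left side is $\tilde s-\tilde O(N^{-1/2})$.*

*Proof.* The upper bound follows from feasibility. Put $\gamma=6\ell\Lambda^{3/2}/(Nr)$. We may assume $\gamma<1/2$, since the lower bound is otherwise trivial.

Generate each $x_i$ from $G$ with probability $\tilde s$ and from $H$ otherwise, and condition on these choices. Let $pn_1$ of the points come from $G$, and let $G'_e$ be their empirical distribution. Then $pG'_e\le F_e$. By Hoeffding's inequality, $p\ge\tilde s-\sqrt{(\ln n)/N}$ with high probability. It remains to prove $\hat s\ge p-2\gamma$, and we may assume $p>0$.

We now have two independent groups of points from $G$, of sizes $pn_1$ and $n_2$. Let $k\ge pN$ be the smaller size. Arrange the larger group cyclically by index, and pair each window of $k$ consecutive points with the smaller group.

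Fix a window, and condition on its unordered pairs and on all other points. This fixes the ranks. For the pairs $(x'_j,y_j)$, the vectors $(\mathbf 1_R(y_j)-\mathbf 1_R(x'_j))_{R\in\mathcal D}$ then have the form $\xi_ja_j$ required in Lemma 11. There are at most $n$ windows, so with high probability the lemma provides weights for all of them.

Average the measures $\frac1k\sum_j\omega_j\delta_{x'_j}$ and $\frac1k\sum_j\omega_j\delta_{y_j}$ over the windows. Each point of the larger group lies in exactly $k$ windows. The averages $\mu_1$ and $\mu_2$ therefore satisfy

$$0\le\mu_1\le(1+\gamma)G'_e,\qquad(1-\gamma)G_e\le\mu_2\le(1+\gamma)G_e,\qquad\|\mu_2-\mu_1\|_{\mathcal D}\le\frac{\ell\sqrt\Lambda}{\gamma k}.$$

Put $c=p/(1+\gamma)$ and $s_0=c(1-\gamma)\ge p-2\gamma$, and define

$$h=(F_e-c\mu_1)+(c\mu_2-s_0G_e).$$

The first bracket lies between $0$ and $F_e$, and the second between $0$ and $G_e$. Hence $h$ is admissible, and

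$$u(s_0)\le c\,\|\mu_2-\mu_1\|_{\mathcal D}\le\frac{\ell\sqrt\Lambda}{\gamma N}=\frac r{6\Lambda}.$$

Theorem 5(b) gives $\hat s\ge s_0$ with high probability. □

The theorem has two consequences. First, $\hat s$ is consistent for $\tilde s$ if $F$, $G$ and $K$ are fixed and $n_1,n_2\to\infty$ are polynomially related. Indeed, (1) gives $\hat s\le(F_e(R)+2^dr)/G_e(R)$ for every box $R$ with $G_e(R)>0$, and $\tilde s$ is the infimum of $F(R)/G(R)$ over boxes with $G(R)>0$.

Second, Munteanu and Wornowizki ask about other tests. Choose $r=1/(\sqrt N\ln^an)$ with a fixed $a\ge1$. The runtime remains $\tilde O(n)$, and the loss relative to $\tilde s$ remains $\tilde O(N^{-1/2})$. For every finite weight measure $\omega$, the resulting mixture $\mathcal F$ satisfies

$$\sqrt N\|\mathcal F-F_e\|\le\ln^{-a}n,\qquad N\int(\mathcal F-F_e)^2\,d\omega\le\omega(\mathbb R^d)\ln^{-2a}n .$$

The Cramér-von Mises weight has mass one, and the univariate two-sample Anderson-Darling weight for untied data has mass $O(\log n)$. A single correction thus drives all these statistics to zero. This does not compute the maximal shrinkage factor for those tests.

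## 7 Conclusion

Demixing admits a near-linear approximation scheme up to dimension three. In every fixed dimension, near-linear time suffices to reach the geometric mean of the trivial and the optimal shrinkage factor, up to logarithms. For large $d$ and under the randomised exponential time hypothesis, the resulting ratio $N^{1/4}$ is optimal up to logarithms among algorithms whose exponent does not grow linearly with $d$. For i.i.d. samples, the same fast algorithm gives up at most $\tilde O(N^{-1/2})$ of the true mixing proportion.

Several questions remain. We do not know whether a near-linear approximation scheme exists for $d=4$, and a gap remains between the exponents $d/4$ and $(d+1)/4$. The dimension $d_0$ in Theorem 9 is large and has not been optimised. The constants and logarithmic factors in the algorithms are also large, and we have not evaluated them on data.
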